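# Quantum Neural Networks Learn Extendible Ground States of Gapped Finite-Range Hamiltonians in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhu, Jing and Wang showed that a good initial guess alone does not enable a quantum neural network (QNN) to learn an unknown state, and argued that physical prior information is needed. We prove that two pieces of prior information suffice on a cubic lattice of any fixed dimension. The first is that the target is the unique ground state of an unknown Hamiltonian with bounded finite-range interactions and a constant gap. The second is that the target is locally extendible. This holds throughout the trivial phase, the invertible phases and the toric-code phase with a uniform boundary.

From copies of such a state on $N$ sites, we construct and train a QNN with ancillas that prepares it to trace-norm error $\varepsilon$, in total time $\mathrm{poly}(N/\varepsilon)$. To our knowledge, no polynomial-time learner was known above one dimension, even for the trivial phase. The parameter update succeeds from every initialization. Finite range cannot be weakened to exponential decay: in dimension two and higher, superpolynomially many copies are then needed, even with an initial guess of fidelity $0.99$.

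## 1 Introduction

Quantum state learning asks for a circuit that reproduces a state available only through copies. Quantum neural networks (QNNs) are a natural tool for this task, but their training is obstructed by barren plateaus [2] and local minima [3]. Zhang, Zhu, Jing and Wang [1] proved that a good initial guess does not remove the obstruction. If the unlearnt part of the target is Haar-random, the guess is an approximate local minimum with overwhelming probability. They concluded that a QNN must encode prior information, and named three candidates: low entanglement, local interactions and adiabatic evolution from a product state.

Whether such information is enough has remained unclear, even for gapped ground states adiabatically connected to a product state. Such a state is generally not the exact output of a constant-depth circuit. Reaching high global fidelity requires resolving it at distances of order $\log N$. In $\nu\ge2$ dimensions, a region of that size has a Hilbert space of superpolynomial dimension. A learner that treats the remaining error as unstructured meets the obstruction of [1] inside each such region.

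In this work, we remove that error with only $\mathcal O(N)$ trainable parameters. Our contributions are as follows.

- We give a polynomial-time quantum algorithm that learns a preparation circuit for any locally extendible, unique ground state of a bounded finite-range Hamiltonian with a constant gap (Theorem 4). It is given no Hamiltonian, adiabatic path or initial guess.
- We show that extendibility holds throughout the trivial phase, the invertible phases and the toric-code phase with a uniform boundary, in every fixed dimension (Proposition 5).
- We show that the theorem fails for exponentially decaying interactions when $\nu\ge2$ (Proposition 6). The hard instances are built from the target ensemble of [1].

### 1.1 Related works

In one dimension, gapped ground states can be learned efficiently by combining the area law with matrix product state tomography [4].

In higher dimensions, Huang et al. [5] and Landau and Liu [6] learn the outputs of shallow circuits, and Hu et al. [7] treat shallow channel circuits. The closest work is that of Kim, Kim and Ranard [8]. They learn local extension maps by semidefinite programming and compose them, which also covers topologically ordered states. Their running time contains a factor $\exp(\mathcal O(d^\nu))$, where $d$ is the depth of the unknown circuit, and they leave quasi-local unitaries to future work. At the logarithmic depth needed for a general state in a gapped phase, this factor is superpolynomial. Our extendibility assumption and our initial guess are adapted from [8]. Kim, Kitaev and Ranard [9] relate extendibility to local topological order.

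Existing guarantees for warm starts bound the loss variance near a given point [10] or follow a known path of Hamiltonians [11].

Several of our tools have earlier sources. The spectral filter goes back to Hastings, Wen and Kitaev [12], and we use a version of the one in [13]. Energy variance is used for Hamiltonian reconstruction in [14], and linear equilibrium inequalities are used for Hamiltonian learning in [15]. Our convergence proof is the perceptron argument [16]. The gate correction is a quantitative analogue of the excision of pure states [17]. The stability proof draws on Toom's argument [18] and on the notion of neighboring states in [19].

## 2 Quantum computing basics and notations

The lattice is $\Lambda=\{1,\dots,n\}^\nu$, with $N=n^\nu$ sites and $q$ qubits per site. Distances are taken in the maximum norm, and $B(x,r)$ is the set of sites within distance $r$ of $x\in\mathbb Z^\nu$. A subset of $\mathbb Z^\nu$ that is used as a subsystem is always intersected with $\Lambda$.

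The target is $|\phi\rangle$, with density matrix $\phi$ and marginals $\phi_X$. We write $\langle O\rangle=\langle\phi|O|\phi\rangle$ and $\bar O=O-\langle O\rangle$. The operator, trace and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$.

A *staircase* is a subset of $\mathbb Z^\nu$ that is closed under decreasing any coordinate. We write $Y-\ell$ for the translate of $Y$ by $-(\ell,\dots,\ell)$. If $Y$ is a staircase, every point within distance $\ell$ of $Y-\ell$ lies in $Y$.

A channel on a region $B$ *grows $X$ to $X'$* if its adjoint maps operators on $B\cap X'$ to operators on $B\cap X$. In other words, its output on $X'$ depends only on its input on $X$. This is a linear constraint on the channel.

### 2.1 Framework of quantum neural networks

A QNN is a circuit of fixed gates and Pauli rotations whose angles are multiples of trainable parameters $\theta_\mu$. We allow shared parameters and discarded ancillas. The goal is a classical description of a QNN whose output is within $\varepsilon$ of $\phi$ in trace norm. The learner processes one copy of $|\phi\rangle$ at a time on a quantum computer.

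Let $P_1,\dots,P_M$ be the Pauli strings whose support has diameter at most $k$, so that $M=\mathcal O(N)$. The parameters $\boldsymbol\theta\in[-1,1]^M$ will enter through the Hamiltonian $H_{\boldsymbol\theta}=\sum_\mu\theta_\mu P_\mu$.

## 3 Polynomial-time quantum state learning in QNNs

We specify the targets in Section 3.1, build the network in Section 3.2 and train it in Section 3.3. Detailed proofs are in Appendix B.

### 3.1 Class of the unknown target state

Fix $\Delta\in(0,1]$ and a function $\eta(\ell)$ that decays faster than every power of $\ell$. We make two assumptions.

**(G) Gap.** The state $|\phi\rangle$ is the unique ground state of $H_{\boldsymbol\theta^\star}$ for some unknown $\boldsymbol\theta^\star\in[-1,1]^M$, and the spectral gap is at least $\Delta$.

**(E) Extendibility.** Let $\ell\ge1$ be an integer and let $Y\subseteq Y'$ be staircases with finite difference. Let $B$ be the set of sites within distance $2\ell$ of $Y'\setminus Y$. Then some channel $\mathcal S$ from $B\cap Y$ to $B\cap(Y'-\ell)$ satisfies
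$$\big\|\mathcal S(\phi_{B^c\cup Y})-\phi_{B^c\cup(Y'-\ell)}\big\|_1\le |Y'\setminus Y|\,\eta(\ell).\tag{1}$$

Assumption (E) says that a region carrying the correct state can be enlarged by a local operation, at the cost of a margin of width $\ell$.

The data $\nu,q,k,\Delta,\eta$ are fixed and known, and all constants $c,C$ may depend on them. By decreasing $\varepsilon$, we may assume that $N/\varepsilon$ exceeds any such constant. We use the scales
$$L=\ln(N/\varepsilon),\qquad \ell=\lceil L^{1/(2\nu)}\rceil,\qquad r=\lceil L^3\rceil,\qquad \lambda=r^{-8\nu-10}.\tag{2}$$
Tomography is affordable at the scale $\ell$. At the scale $r$, truncation errors are negligible.

### 3.2 From an initial guess to a trainable network

Appendix A.3 gives a schedule that does not depend on the target. It consists of $T=\mathcal O(N^2)$ balls $B_t$, with centers $x_t$ and radius $\mathcal O(\ell)$, and regions $\emptyset=X_0,X_1,\dots,X_T=\Lambda$. The regions sweep the lattice from one corner to the opposite corner.

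**Lemma 1 (initial guess).** *Assume (E). In time $\mathrm{poly}(N/\varepsilon)$ and with probability at least $0.995$, one can compute Hermitian operators $G_t$ with $\|G_t\|\le\pi$, acting on $B_t$ and $\mathcal O(\sqrt L)$ ancilla qubits, such that:*

1. *The channel $\mathcal R_t(\rho)=\operatorname{tr}_{\rm anc}\big[e^{iG_t}(\rho\otimes|0\rangle\langle0|)e^{-iG_t}\big]$ grows $X_{t-1}$ to $X_t$.*
2. *The operator $Q_t=\pi^{-2}\langle0|G_t^2|0\rangle$ on $B_t$ satisfies $0\le Q_t\le I$ and $\langle Q_t\rangle\le\lambda$.*

Each $\mathcal R_t$ preserves the target only up to an inverse polylogarithmic error. These errors add up over the lattice, so the guess comes with no guarantee of global fidelity.

We correct each gate by switching it off on a subspace where it has little effect. Let $w$ be the probability density of Appendix A.1, whose Fourier transform vanishes outside $[-\Delta/2,\Delta/2]$. Define
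$$Z_t(\boldsymbol\theta)=\int w(\tau)\,e^{i\tau H_{\boldsymbol\theta}}Q_te^{-i\tau H_{\boldsymbol\theta}}\,d\tau.\tag{3}$$
Let $Z_t^{\rm loc}$ be the same expression using only the terms of $H_{\boldsymbol\theta}$ inside $B(x_t,r)$. Let $\chi$ equal $1$ below $\lambda$, equal $0$ above $2\lambda$, and be linear in between. Put
$$\Pi_t=\chi(Z_t^{\rm loc})\otimes|0\rangle\langle0|,\qquad G_t^{\boldsymbol\theta}=(I-\Pi_t)\,G_t\,(I-\Pi_t).\tag{4}$$
Replacing $G_t$ by $G_t^{\boldsymbol\theta}$ gives a channel $\mathcal R_t^{\boldsymbol\theta}$ on $B(x_t,r)$.

The network repeats the corrected sweep $D=\lceil\log_2(16Te^{\nu n}/\varepsilon)\rceil$ times. Its output and its loss function are
$$\sigma(\boldsymbol\theta)=\big(\mathcal R_T^{\boldsymbol\theta}\cdots\mathcal R_1^{\boldsymbol\theta}\big)^D(|0\rangle\langle0|),\qquad
\mathcal L(\boldsymbol\theta)=\frac1T\sum_{t=1}^T\langle u_t|u_t\rangle,\tag{5}$$
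where $|u_t\rangle=(Z_t(\boldsymbol\theta)-\langle Q_t\rangle)|\phi\rangle$.

**Lemma 2 (the loss controls the global error).** *Suppose that the conclusions of Lemma 1 hold. For every $\boldsymbol\theta\in[-1,1]^M$,*
$$\|\sigma(\boldsymbol\theta)-\phi\|_1\le\frac\varepsilon2+\frac{2\pi DT}{\lambda}\sqrt{\mathcal L(\boldsymbol\theta)}.\tag{6}$$

The proof shows that, for every $\boldsymbol\theta$, each corrected gate is close in norm to the original gate. The repeated sweep therefore still forgets its input. When the loss is small, every corrected gate also fixes $\phi$ to high precision, so the sweep converges to a state close to $\phi$.

### 3.3 Training from any initialization

The loss need not be convex, and we do not follow its gradient. For $\beta>0$, we use the direction
$$g_\mu(\boldsymbol\theta)=\frac1T\sum_{t=1}^T\langle u_t|\bar P_\mu|u_t\rangle-\beta\operatorname{Re}\langle\bar P_\mu\bar H_{\boldsymbol\theta}\rangle.\tag{7}$$
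The first term raises the energy of the excitations $|u_t\rangle$ that survive the filter. The second lowers the energy variance of the target.

**Lemma 3 (the update has no traps).** *Assume (G). There is a constant $C_0$ such that, for every $\boldsymbol\theta\in[-1,1]^M$,*
$$\boldsymbol g(\boldsymbol\theta)\cdot(\boldsymbol\theta^\star-\boldsymbol\theta)\ \ge\ \frac\Delta2\,\mathcal L(\boldsymbol\theta)-\frac{C_0^2M^2}{4\beta}.\tag{8}$$

**Theorem 4.** *Fix $\nu,q,k,\Delta,\eta$. There is a quantum algorithm that, given $\varepsilon\in(0,1)$ and copies of any state satisfying (G) and (E), runs in time $\mathrm{poly}(N/\varepsilon)$ and outputs a classical description of a QNN. With probability at least $0.99$, the output state of this QNN is within $\varepsilon$ of $\phi$ in trace norm. The degree of the polynomial is an absolute constant.*

In outline, the algorithm computes the initial guess and then takes small steps along $\boldsymbol g$. By Lemma 3, each step reduces $\|\boldsymbol\theta-\boldsymbol\theta^\star\|_2^2$ by an inverse polynomial unless the loss is already small. Training therefore stops after polynomially many steps, and Lemma 2 bounds the error.

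### 3.4 Implication on the learnability of QNNs

Theorem 4 complements the no-go theorem of [1]. In both settings, the error of the guess lies in a space too large to search. Under (G), this error can be removed by filtering with a local Hamiltonian, and the learner only has to find a Hamiltonian that works. It need not recover $\boldsymbol\theta^\star$, which the ground state may not determine. We also never need the trained Hamiltonian to be gapped.

The result of training can be checked. Lemma 2 uses only the growth constraints, which hold by construction, and the measurable quantities $\langle Q_t\rangle$ and $\mathcal L$. It therefore certifies the output for any pure target, whether or not (G) and (E) hold.

## 4 Scope of the assumptions

**Gapped phases.** Call a unitary *quasi-local* if it is generated in unit time by a bounded time-dependent interaction whose terms decay faster than every power of their diameter, uniformly in $N$. Unique ground states joined by a smooth, uniformly gapped path of local Hamiltonians are related by such a unitary [13, 20].

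Call a pure state *locally Markov* if, for some constant $b$, its conditional mutual information satisfies
$$I\big(x:B(x,b)^c\,\big|\,Y\cap B(x,b)\big)=0\tag{9}$$
for every staircase $Y$ and every coordinatewise minimal site $x$ of $\Lambda\setminus Y$.

**Proposition 5.** *Suppose that $|\phi\rangle\otimes|\phi'\rangle=U|\psi\rangle$, where $U$ is quasi-local, $|\psi\rangle$ is locally Markov, and $|\phi'\rangle$ is a state of a constant number of extra qubits per site. Then $|\phi\rangle$ satisfies (E), with $\eta$ independent of $N$. Product states are locally Markov. So is the toric code on $\Lambda$ with the uniform boundary of Appendix C, for every $\nu\ge2$.*

Taking $|\psi\rangle$ to be a product state gives the trivial phase and, with the extra qubits, all invertible phases. Theorem 4 thus applies to every state satisfying (G) in these phases or in the toric-code phase. The learner is given none of $U$, $|\psi\rangle$ or $|\phi'\rangle$.

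**The role of finite range.** The next result shows that adiabatic connection to a product state is insufficient, even with a high-fidelity guess.

**Proposition 6.** *Let $\nu\ge2$ and let $N$ be large. There is a family of states in the trivial phase with the following properties. Each has fidelity $0.99$ with $|0\rangle^{\otimes N}$. Each is the unique ground state, with gap $1$, of a Hamiltonian whose terms decay exponentially in their diameter. Learning a classical description of a member of the family to trace-norm error $0.05$, with probability $2/3$, requires $\exp(\Omega(\log^\nu N))$ copies.*

Both propositions are proved in Appendix C.

## 5 Conclusion and outlook

We have shown that a QNN can learn any extendible, unique ground state of a bounded finite-range Hamiltonian with a constant gap in polynomial time, in any fixed dimension. Small-scale tomography supplies a coarse guess. The locality of the unknown interactions then reduces its correction to a training problem with $\mathcal O(N)$ parameters.

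The constants and the degree of the polynomial are large, and we have not tried to make the method practical. The theorem concerns the network and update rule constructed here, and makes no claim about gradient descent on a generic ansatz. It remains open whether (E) can be removed. Doing so would imply that all gapped ground states of this kind have polynomial-size circuits. It is also open whether single-qubit measurements and classical processing suffice.

## References

1. H.-K. Zhang, C. Zhu, M. Jing, X. Wang. Statistical analysis of quantum state learning process in quantum neural networks. NeurIPS 2023; arXiv:2309.14980.
2. J. R. McClean et al. Nat. Commun. 9, 4812 (2018).
3. E. R. Anschuetz, B. T. Kiani. Nat. Commun. 13, 7760 (2022).
4. M. B. Hastings. J. Stat. Mech. P08024 (2007). M. Cramer et al. Nat. Commun. 1, 149 (2010).
5. H.-Y. Huang et al. Learning shallow quantum circuits. STOC 2024.
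6. Z. Landau, Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. STOC 2025.
7. F. Hu et al. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197.
8. H.-S. Kim, I. H. Kim, D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.
9. I. H. Kim, A. Kitaev, D. Ranard. Topological phases and extendible states. arXiv:2611.39255.
10. H. Mhiri et al. arXiv:2502.07889.
11. R. Puig et al. arXiv:2602.06137. B. Žunkovič et al. arXiv:2602.17612.
12. M. B. Hastings, X.-G. Wen. Phys. Rev. B 72, 045141 (2005). A. Kitaev. Ann. Phys. 321, 2 (2006), Appendix D.
13. S. Bachmann, S. Michalakis, B. Nachtergaele, R. Sims. Commun. Math. Phys. 309, 835 (2012).
14. X.-L. Qi, D. Ranard. Quantum 3, 159 (2019). E. Chertkov, B. K. Clark. Phys. Rev. X 8, 031029 (2018).
15. A. Artymowicz. Efficient Hamiltonian learning from Gibbs states. arXiv:2403.18061.
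16. A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata (1962).
17. C. Akemann, J. Anderson, G. Pedersen. Excising states of C\*-algebras. Canad. J. Math. 38, 1239 (1986).
18. A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems* (1980).
19. G. De Palma, M. Marvian, D. Trevisan, S. Lloyd. IEEE Trans. Inf. Theory 67, 6627 (2021).
20. B. Nachtergaele, R. Sims, A. Young. J. Math. Phys. 60, 061101 (2019).
21. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
22. P. Hayden, R. Jozsa, D. Petz, A. Winter. Commun. Math. Phys. 246, 359 (2004).

# Appendix

## A Preliminaries

### A.1 The spectral filter

Let $w$ be the probability density
$$w(\tau)\propto\prod_{j\ge1}\Big(\frac{\sin a_j\tau}{a_j\tau}\Big)^2,\qquad a_j=\frac{\Delta}{8j^2}.$$
It has three properties.

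- Its transform $\hat w(E)=\int w(\tau)e^{iE\tau}d\tau$ vanishes for $|E|\ge\Delta/2$, because $2\sum_ja_j<\Delta/2$.
- It satisfies $w(\tau)\le Ce^{-c\sqrt{|\tau|}}$, because each factor with $a_j|\tau|\ge e$ is at most $e^{-2}$.
- It is at least some $c_1>0$ on $[-c_1,c_1]$, by continuity.

We write $c_w=\int w(\tau)|\tau|\,d\tau$.

The Lieb–Robinson bound for bounded finite-range interactions [20] states the following. Deleting the terms at distance more than $s$ from $X$ changes the time-$\tau$ evolution of an operator $O$ on $X$ by at most $C|X|\,\|O\|\,e^{C|\tau|-cs}$. Splitting the integral (3) at $|\tau|=c'r$, for a small constant $c'$, gives
$$\|Z_t-Z_t^{\rm loc}\|\le Ce^{-c\sqrt r}\tag{S1}$$
uniformly in $\boldsymbol\theta$. This error decays faster than every power of $\varepsilon/N$.

### A.2 Completing an extension map

**Lemma S1.** *Let $\mathcal S$ be a channel from $B\cap X$ to $B\cap X'$ with $\|\mathcal S(\phi_{B^c\cup X})-\phi_{B^c\cup X'}\|_1\le\zeta$. Then some channel $\mathcal R$ on $B$ grows $X$ to $X'$ and satisfies $\langle\phi|\mathcal R(\phi)|\phi\rangle\ge1-\zeta$.*

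**Proof.** Apply a Stinespring isometry of $\mathcal S$, with environment $E$, to $|\phi\rangle$. The result purifies $\mathcal S(\phi_{B^c\cup X})$. The purifying system consists of $E$ and the input qubits of $B\setminus X$.

The root fidelity of the two states in the hypothesis is at least $1-\zeta/2$. By Uhlmann's theorem, some channel from the purifying system to $B\setminus X'$ produces a state whose fidelity with $|\phi\rangle$ is at least $1-\zeta$. Let $\mathcal R$ be the composition of the two steps. Its output on $B\cap X'$ is that of $\mathcal S$. ∎

### A.3 The sweep schedule

Put $m=(9\nu)^\nu$, $R=m\ell$ and $h(y)=y_1+\dots+y_\nu$.

**Lemma S2.** *There are explicit balls $B_t=B(x_t,4\nu R)$, for $1\le t\le T=\mathcal O(N^2)$, and regions $\emptyset=X_0,\dots,X_T=\Lambda$ with the following properties.*

*(a) $X_t\setminus B_t\subseteq X_{t-1}$.*

*(b) The list splits into consecutive rounds $z=0,\dots,\nu n-1$. Each round has $m$ consecutive layers of pairwise disjoint balls. The centers in round $z$ are distinct and satisfy $z<h(x_t)\le z+1+2\nu R$.*

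*(c) If (E) holds, then for each $t$ some channel $\mathcal R$ on $B_t$ grows $X_{t-1}$ to $X_t$ and satisfies $\langle\phi|\mathcal R(\phi)|\phi\rangle\ge1-C\ell^\nu\eta(\ell)$.*

**Proof.** Write $\Gamma_z=\{y:h(y)\le z\}$ and ${\downarrow}x=\{y:y_i\le x_i\text{ for all }i\}$. Round $z$ starts from the staircase $\Gamma_z$. Its centers are the points $x\in R\mathbb Z^\nu$ with $z<h(x)\le z+1+2\nu R$. Split them into $m$ layers according to $x/R$ modulo $9\nu$. The balls in one layer are then disjoint.

A layer replaces the current staircase $Y$ by
$$Y^+=\Big(Y\cup\bigcup_{x\text{ in the layer}}{\downarrow}x\Big)-\ell.$$
Throughout the round, $Y\supseteq\Gamma_{z-\nu R}$. Hence ${\downarrow}x\setminus Y$ lies within distance $3\nu R$ of $x$, and its $2\ell$-neighborhood lies within distance $4\nu R$. It follows that $Y^+\subseteq Y$ outside the balls. Inside the ball around $x$, the set $Y^+$ agrees with $Y'-\ell$, where $Y'=Y\cup{\downarrow}x$.

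Suppose $h(y)=z+1$. Some center of the round satisfies $y_i+R\le x_i<y_i+2R$ for all $i$. The total shift during a round is $m\ell=R$, so the final staircase contains $y$. It therefore contains $\Gamma_{z+1}$, and we shrink it to $\Gamma_{z+1}$.

Discard the balls that miss $\Lambda$, leaving $\mathcal O(N)$ per round. Within each layer, replace $Y$ by $Y^+$ one ball at a time, and then outside the balls. Between two ball updates, the region in $\Lambda$ can only shrink. Let $X_t$ be the region just before update $t+1$, and let $X_T$ be the final region. Since $\Gamma_0\cap\Lambda=\emptyset$ and $\Gamma_{\nu n}\supseteq\Lambda$, we have $X_0=\emptyset$ and $X_T=\Lambda$. Properties (a) and (b) hold by construction.

For (c), apply (E) and Lemma S1 to $Y\subseteq Y'$, noting that $|Y'\setminus Y|=\mathcal O(\ell^\nu)$. Extend the resulting channel by the identity on the rest of $B_t$, where $Y'-\ell\subseteq Y$. It grows $Y$ to $Y^+$, and hence $X_{t-1}$ to $X_t$. ∎

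### A.4 Stability of the sweep

One sweep of channels with these growth properties forgets its input exactly. The next lemma shows that repeated sweeps still forget it when every gate is perturbed. The allowed perturbation depends on its range $r$ but not on the number of gates.

**Lemma S3.** *Let $r\ge8\nu mR$ be a sufficiently large integer. Let $\mathcal R_t$ be channels on $B_t$ that grow $X_{t-1}$ to $X_t$. Let $\mathcal R'_t$ be channels on $B(x_t,r)$ with $\|\mathcal R'_t-\mathcal R_t\|_\diamond\le\gamma:=r^{-2\nu-2}$. Then, for all states $\rho,\rho'$ and all $D\ge1$,*
$$\big\|(\mathcal R'_T\cdots\mathcal R'_1)^D(\rho-\rho')\big\|_1\le4Te^{\nu n}\,2^{-D}.\tag{S2}$$

**Proof.** Say that an operator $W$ is *hidden in* $S$ if $\operatorname{tr}_SW=0$. Only the zero operator is hidden in $\emptyset$. Put $\mathcal E_t=\mathcal R'_t-\mathcal R_t$. If $W$ is hidden in $S$, three rules hold.

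1. A channel on $B$ leaves $W$ hidden in $S$ if $B\cap S=\emptyset$, and hidden in $S\cup B$ in any case.
2. If $S\cap X_{t-1}=\emptyset$, then $\mathcal R_t(W)$ is hidden in $(S\cup B_t)\setminus X_t$.
3. The operator $\mathcal E_t(W)$ is hidden in $B(x_t,r)$, whatever $S$ is.

For rule 2, take an observable supported outside $(S\cup B_t)\setminus X_t$. By the growth property and Lemma S2(a), $\mathcal R_t^\dagger$ maps it to an observable on $X_{t-1}\cup(S\cup B_t)^c$. This set is disjoint from $S$. Rules 1 and 3 follow from trace preservation.

*Expansion.* Start with $W=\rho-\rho'$ and $S=\Lambda$, and process the $DT$ gates in order. If $B(x_t,r)$ misses $S$, apply $\mathcal R'_t$ and keep $S$. Otherwise split into two branches.

- In the first branch, apply $\mathcal R_t$. Keep $S$ if $B_t$ misses it. If $B_t$ meets $S$, update $S$ by rule 2 when that rule applies, and to $S\cup B_t$ otherwise.
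- In the second branch, called a *fault*, apply $\mathcal E_t$ and reset $S$ to $B(x_t,r)$.

A branch is determined by its sequence of faults. A branch with $f$ faults has trace norm at most $2\gamma^f$.

In a sweep without faults, $S\cap X_t=\emptyset$ for all $t$, by induction from $X_0=\emptyset$ and Lemma S2(a). Such a sweep ends with $S=\emptyset$, so the branch vanishes. Every nonzero branch therefore has a fault in each of the $D$ sweeps.

*Location of the next fault.* For a gate in round $z$, the ball $B(x_t,r)$ lies in $\{|h-z|\le2\nu r\}$. The balls $B_t$ in a layer are disjoint. So, without faults, $S$ spreads by at most $8\nu R$ per layer, and hence by at most $r$ per round.

Consider consecutive faults in a nonzero branch, with centers $x,x'$ and rounds $z,z'$. Put $u=z'-z+4\nu r$. We claim that
$$u\ge0\qquad\text{and}\qquad\operatorname{dist}(x,x')\le2r(u+2).\tag{S3}$$

If the faults are in the same sweep, then $z'\ge z$ and the distance is at most $r(z'-z+3)$. This implies (S3).

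Otherwise they are in consecutive sweeps. At the end of the earlier sweep, $S\subseteq\{h\ge z-2\nu r\}$. In the later sweep, no gate before round $z-4\nu r$ touches $S$, so $u\ge0$.

Take $y\in S\cap B(x',r)$ just before the second fault. Trace it back through the updates to a point $y_0$ that belonged to $S$ at the start of that sweep. At most $u+1$ rounds are involved, so $\operatorname{dist}(y,y_0)\le r(u+1)$. The point $y_0$ lies in the support of a gate of round at most $z'$, so $h(y_0)\le z'+2\nu r$. In the earlier sweep, $y_0$ therefore either lay in $B(x,r)$ or entered $S$ by round $z'+4\nu r=z+u$. Thus $\operatorname{dist}(y_0,x)\le r+r(u+1)$. Adding the distances proves (S3).

*Counting.* By (S3), the possible successors of a given fault satisfy
$$\sum_{\text{successors}}e^{-(z'-z)/r}\le2e^{4\nu}\sum_{u\ge0}\big(5r(u+2)\big)^\nu e^{-u/r}\le A:=Cr^{2\nu+1}.$$
Along a sequence of faults, these weights telescope to a number that is at least $e^{-\nu n}$. The first fault has at most $T$ choices. Hence at most $Te^{\nu n}A^{f-1}$ nonzero branches have $f$ faults. For large $r$ we have $\gamma A\le1/2$, and summing over $f\ge D$ gives (S2). ∎

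## B Detailed proofs

### B.1 Proof of Lemma 1

Each ball contains $\mathcal O(\ell^\nu)=\mathcal O(\sqrt L)$ qubits. Tomography therefore gives, in polynomial time and with probability $0.995$, density matrices $\hat\rho_t$ with $\|\hat\rho_t-\phi_{B_t}\|_1\le\lambda/10$ for all $t$.

For a channel $\mathcal R$ on $B_t$ with Kraus operators $A_i$, let $a(\rho)$ be the vector with entries $\operatorname{tr}(\rho A_i)$. Then
$$\langle\phi|\mathcal R(\phi)|\phi\rangle=\|a(\phi_{B_t})\|_2^2,\qquad \|a(\rho)-a(\rho')\|_2\le\|\rho-\rho'\|_1.$$
The inequality holds because $\|\sum_ie_iA_i\|\le1$ for every unit vector $e$.

Since $1/\lambda$ is polynomial in $\ell$, we have $C\ell^\nu\eta(\ell)\le\lambda/10$. By Lemma S2(c), some channel that grows $X_{t-1}$ to $X_t$ has $\|a(\hat\rho_t)\|_2^2\ge1-2\lambda/5$.

Both this objective and the growth constraint are linear in the Choi matrix. The completely depolarizing channel is strictly feasible. A semidefinite program of size $2^{\mathcal O(\sqrt L)}$ thus finds a feasible channel $\mathcal R_t$ with $\|a(\hat\rho_t)\|_2^2\ge1-\lambda/2$.

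Choose its Kraus operators so that $a(\hat\rho_t)$ is a positive multiple of the first basis vector. Then $\operatorname{Re}\langle A_0\rangle\ge1-\lambda$. Dilate the channel to a unitary $e^{iG_t}$ with $\|G_t\|\le\pi$ and $\langle i|e^{iG_t}|0\rangle=A_i$. Since $|\alpha|/\pi\le|e^{i\alpha}-1|/2$ for $|\alpha|\le\pi$,
$$\langle Q_t\rangle\le\tfrac14\big\|(e^{iG_t}-I)|\phi\rangle|0\rangle\big\|^2=\tfrac12\big(1-\operatorname{Re}\langle A_0\rangle\big)\le\lambda/2.$$

The dilation and the logarithm can be computed with exponentially small rounding error. The slack in this bound and in (S4) below absorbs that error, and we suppress it. ∎

### B.2 Proof of Lemma 2

*The correction is small for every $\boldsymbol\theta$.* Let $|v\rangle$ be a unit vector in the range of $\chi(Z_t^{\rm loc})$, so that $\langle v|Z_t^{\rm loc}|v\rangle\le2\lambda$. Let $H$ be the restriction of $H_{\boldsymbol\theta}$ to $B(x_t,r)$, and put
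$$p(\tau)=\langle v|e^{i\tau H}Q_te^{-i\tau H}|v\rangle\in[0,1].$$
We have $|p'(\tau)|\le\|[H,Q_t]\|\le C|B_t|\le r$. Thus $p(\tau)\ge p(0)-r|\tau|$. Since $w$ and $p$ are nonnegative and $1/r\le c_1$,
$$2\lambda\ge\int w(\tau)p(\tau)\,d\tau\ge\frac{c_1\,p(0)^2}{r}.$$
It follows that
$$\|G_t\Pi_t\|^2=\pi^2\big\|\chi(Z_t^{\rm loc})\,Q_t\,\chi(Z_t^{\rm loc})\big\|\le\pi^2\sqrt{2r\lambda/c_1}.$$
Using $G_t-G_t^{\boldsymbol\theta}=\Pi_tG_t+(I-\Pi_t)G_t\Pi_t$, we obtain
$$\|\mathcal R_t^{\boldsymbol\theta}-\mathcal R_t\|_\diamond\le2\|G_t-G_t^{\boldsymbol\theta}\|\le4\|G_t\Pi_t\|\le C(r\lambda)^{1/4}\le\tfrac12r^{-2\nu-2}.\tag{S4}$$

Lemma S3 now applies. By the choice of $D$, replacing the input $|0\rangle\langle0|$ in (5) by $\phi$ changes the output by at most $\varepsilon/4$.

*The corrected gates nearly fix the target.* Since $\langle Q_t\rangle\le\lambda$, we have $0\le1-\chi(y)\le|y-\langle Q_t\rangle|/\lambda$ for every real $y$. Therefore
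$$\|\mathcal R_t^{\boldsymbol\theta}(\phi)-\phi\|_1\le2\big\|G_t^{\boldsymbol\theta}|\phi\rangle|0\rangle\big\|\le2\pi\big\|(I-\chi(Z_t^{\rm loc}))|\phi\rangle\big\|\le\frac{2\pi}{\lambda}\Big(\|u_t\|+\|Z_t-Z_t^{\rm loc}\|\Big).$$
Sum this over the $DT$ gates. By (S1), the truncation terms contribute at most $\varepsilon/4$. By Cauchy–Schwarz, $\sum_t\|u_t\|\le T\sqrt{\mathcal L}$. This proves (6). ∎

### B.3 Proof of Lemma 3

Write $K=\bar H_{\boldsymbol\theta}$, $K^\star=\bar H_{\boldsymbol\theta^\star}$ and $s=\|K|\phi\rangle\|$. Then $\|K\|\le2M$ and $\|(e^{-i\tau K}-I)|\phi\rangle\|\le|\tau|s$. Fix $t$, and compare the vectors
$$|u_t\rangle=\int w(\tau)\,e^{i\tau K}\bar Q_te^{-i\tau K}|\phi\rangle\,d\tau,\qquad |v\rangle=\hat w(K)\bar Q_t|\phi\rangle.$$
Both have norm at most $1$, and $\|u_t-v\|\le c_ws$. Since $\langle\bar Q_t\rangle=0$, we also have $|\langle\phi|u_t\rangle|\le\min(1,2c_ws)$.

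The support condition on $\hat w$ gives $\langle v|(K-\Delta/2)|v\rangle\le0$. Hence
$$\langle u_t|K|u_t\rangle\le\frac\Delta2\|u_t\|^2+(4M+1)c_ws.\tag{S5}$$
Assumption (G) gives $K^\star\ge\Delta(I-\phi)$. Hence
$$\langle u_t|K^\star|u_t\rangle\ge\Delta\|u_t\|^2-2c_ws.\tag{S6}$$

Now $\sum_\mu(\theta^\star_\mu-\theta_\mu)\bar P_\mu=K^\star-K$ and $K^\star|\phi\rangle=0$. With $C_0=7c_w$, equations (S5) and (S6) yield
$$\boldsymbol g\cdot(\boldsymbol\theta^\star-\boldsymbol\theta)=\frac1T\sum_t\langle u_t|(K^\star-K)|u_t\rangle+\beta s^2\ \ge\ \frac\Delta2\mathcal L-C_0Ms+\beta s^2.$$
Minimizing the right-hand side over $s$ gives (8). ∎

### B.4 Proof of Theorem 4

*Training.* Compute the initial guess of Lemma 1. Define $\delta$ by $2\pi DT\sqrt{2\delta}/\lambda=\varepsilon/4$, and put
$$\kappa=\frac{\Delta\delta}{4},\qquad \beta=\frac{C_0^2M^2}{2\kappa},\qquad g_{\max}=\sqrt M\,(3+4\beta M).$$
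The quantities $1/\delta$, $1/\kappa$, $\beta$ and $g_{\max}$ are polynomial in $N/\varepsilon$. Start from any $\boldsymbol\theta\in[-1,1]^M$ and repeat the following steps.

1. Estimate $\mathcal L(\boldsymbol\theta)$ within $\delta/2$. Stop if the estimate is at most $3\delta/2$.
2. Obtain an estimate $\hat{\boldsymbol g}$ with $\|\hat{\boldsymbol g}-\boldsymbol g(\boldsymbol\theta)\|_2\le\kappa/(4\sqrt M)$.
3. Add $(\kappa/g_{\max}^2)\,\hat{\boldsymbol g}$ to $\boldsymbol\theta$, and clip each coordinate to $[-1,1]$.

If the loop does not stop, then $\mathcal L\ge\delta$. Lemma 3 and the bound $\|\boldsymbol\theta^\star-\boldsymbol\theta\|_2\le2\sqrt M$ give
$$\hat{\boldsymbol g}\cdot(\boldsymbol\theta^\star-\boldsymbol\theta)\ge2\kappa-\frac\kappa2-\frac\kappa2=\kappa.$$
Also $|g_\mu|\le2+4\beta M$, so $\|\hat{\boldsymbol g}\|_2\le g_{\max}$. Clipping cannot increase the distance to $\boldsymbol\theta^\star$. Each update therefore reduces $\|\boldsymbol\theta-\boldsymbol\theta^\star\|_2^2$ by at least $\kappa^2/g_{\max}^2$.

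The loop stops within $4Mg_{\max}^2/\kappa^2$ updates. At that point $\mathcal L\le2\delta$, and Lemma 2 gives $\|\sigma(\boldsymbol\theta)-\phi\|_1\le3\varepsilon/4$.

*Measurements.* The quantities $\mathcal L$ and $g_\mu$ are explicit polynomials of bounded degree in
$$\langle P_\mu\rangle,\quad\langle P_\mu P_{\mu'}\rangle,\quad\langle Q_t\rangle,\quad\langle Z_t\rangle,\quad\langle Z_t^2\rangle,\quad\langle Z_tP_\mu\rangle,\quad\langle Z_tP_\mu Z_t\rangle$$
and their complex conjugates. Expand each $Q_t$ in its $2^{\mathcal O(\sqrt L)}$ Pauli strings, and truncate and discretize the time integrals. Each of these numbers becomes a polynomial-size combination of expectations of products of Pauli strings and evolutions $e^{\pm i\tau H_{\boldsymbol\theta}}$.

Since $\boldsymbol\theta$ is known, Trotterization and the Hadamard test estimate these expectations from single copies, to any inverse polynomial accuracy. Logarithmically many repetitions make all estimates correct simultaneously with probability $0.995$.

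*Compilation.* We use the following facts from [21]. Linear combinations and products of block-encoded operators can be block-encoded. For a block-encoded Hermitian contraction, a real polynomial of degree $d$ that is bounded by $1/2$ on $[-1,1]$ can be applied with $\mathcal O(d)$ uses. Evolution under a block-encoded Hamiltonian can be simulated. In each case, the cost is polynomial in the normalization and the inverse error.

The explicit matrices $Q_t$ and $G_t/\pi$ have block-encodings of size $2^{\mathcal O(\sqrt L)}$. The discretized integral then gives one for $Z_t^{\rm loc}$. The function $\chi$ is $(1/\lambda)$-Lipschitz, so by Jackson's theorem it is within $\zeta$ of a polynomial of degree $\mathcal O(1/(\lambda\zeta))$. We obtain block-encodings of $\Pi_t$ and $G_t^{\boldsymbol\theta}$ with constant normalization, and then a circuit for $e^{iG_t^{\boldsymbol\theta}}$.

This construction has a constant number of nested levels. Each $\mathcal R_t^{\boldsymbol\theta}$ can thus be implemented within $\varepsilon/(4DT)$ in diamond norm using $\mathrm{poly}(N/\varepsilon)$ gates. The parameters occur only in the Trotterized evolutions, as multiples of $\theta_\mu$ in rotation angles, so the circuit is a QNN.

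The total error is at most $\varepsilon$, and the failure probability is at most $0.01$. The fixed data $\nu,q,k,\Delta,\eta$ enter the cost only through constants and factors $(N/\varepsilon)^{o(1)}$. ∎

## C Gapped phases and the lower bound

### C.1 Proof of Proposition 5

*Exact extension of $|\psi\rangle$.* Vanishing conditional mutual information implies exact recovery by a channel on the conditioning system [22]. Equation (9) and Lemma S1 therefore give a channel on $B(x,b)$ that fixes $\psi$ and grows $Y$ to $Y\cup\{x\}$.

Let $Y\subseteq Y'$ be staircases with finite difference. Add the sites of $Y'\setminus Y$ in order of increasing $h$, and compose the corresponding channels. The result fixes $\psi$, grows $Y$ to $Y'$, and is supported within distance $b$ of $Y'\setminus Y$.

*Conjugation by $U$.* Let $U_B$ be generated by the terms of the interaction inside $B$. The Lieb–Robinson estimates of [20] give a function $\eta_0$, decaying faster than every power, with the following property. Suppose that $X\subseteq B'\subseteq B$ and that $B'$ contains every site of $B$ within distance $s$ of $X$. Then every operator $O$ on $X$ and an auxiliary system satisfies
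$$\|U_BOU_B^\dagger-U_{B'}OU_{B'}^\dagger\|\le|X|\,\eta_0(s)\,\|O\|.\tag{S7}$$
The same holds for the inverse evolutions.

For $\ell<\max(b,2)$, set $\eta(\ell)=2$. Otherwise take $Y,Y',B$ as in (E), and put $s=\lfloor\ell/2\rfloor$ and $\zeta=|B|\eta_0(s)$. Let $\mathcal R_0$ be the channel constructed above that grows $Y-s$ to $Y'-s$. The $s$-neighborhood of its support lies in $B$. Define
$$\mathcal R(\rho)=U_B\,\mathcal R_0(U_B^\dagger\rho U_B)\,U_B^\dagger.$$
Applying (S7) to a unitary dilation of $\mathcal R_0$ shows that $\mathcal R$ moves $\phi\otimes\phi'$ by at most $2\zeta$ in trace norm.

Let $O$ have norm at most $1$ and act on $B^c\cup(Y'-\ell)$. Treat $B^c$ as the auxiliary system in (S7). Then $U_B^\dagger OU_B$ is within $\zeta$ of a contraction on $B^c\cup(Y'-s)$. The map $\mathcal R_0^\dagger$ sends that contraction to one on $B^c\cup(Y-s)$. Conjugating back shows that $\mathcal R^\dagger(O)$ is within $2\zeta$ of an operator on $B^c\cup Y$.

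Define $\mathcal S$ as follows. Fill $B\setminus Y$ with zeros, append the extra qubits in the state $\phi'_B$, apply $\mathcal R$, and keep the original qubits of $B\cap(Y'-\ell)$. Filling with zeros changes the expectation of $\mathcal R^\dagger(O)$ by at most $4\zeta$. The left-hand side of (1) is therefore at most $6\zeta$. Since $|B|\le(4\ell+1)^\nu|Y'\setminus Y|$, assumption (E) holds with
$$\eta(\ell)=6(4\ell+1)^\nu\,\eta_0(\lfloor\ell/2\rfloor).$$

*Examples.* Product states satisfy (9) trivially.

For the toric code, place a qubit on each edge of the grid graph on $\Lambda$. Assign the edge $\{y-e_i,y\}$ to the site $y$, and pad the boundary sites with qubits in the state $|0\rangle$. The unique ground state of the plaquette and star terms of this graph is
$$|\psi\rangle\propto\sum_{f\in\mathbb F_2^\Lambda}\ \bigotimes_{\text{edges }\{y,y'\}}|f_y+f_{y'}\rangle.$$
This is the uniform superposition over the cut space. An edge set $F$ therefore has entropy $\operatorname{rk}F+\operatorname{rk}F^c-(N-1)$ bits, where $\operatorname{rk}F$ is the size of a maximal forest in $F$.

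Take $b=1$. Partition the edges into four sets: $\mathsf A$ is assigned to sites outside $B(x,1)$, $\mathsf B$ to $Y\cap B(x,1)$, $\mathsf C$ to $x$, and $\mathsf D$ is the rest. Writing $\operatorname{rk}(\mathsf C|F)=\operatorname{rk}(\mathsf C\cup F)-\operatorname{rk}F$, we get
$$I(\mathsf A:\mathsf C|\mathsf B)=\big[\operatorname{rk}(\mathsf C|\mathsf B)-\operatorname{rk}(\mathsf C|\mathsf A\cup\mathsf B)\big]+\big[\operatorname{rk}(\mathsf C|\mathsf D)-\operatorname{rk}(\mathsf C|\mathsf A\cup\mathsf D)\big].$$
The number $\operatorname{rk}(\mathsf C|F)$ depends only on which of the vertices $x$ and $x-e_i$ are connected in $F$.

In both $\mathsf B$ and $\mathsf A\cup\mathsf B$, the vertex $x$ is isolated. Any two vertices $x-e_i$ and $x-e_j$ are joined in $\mathsf B$ through $x-e_i-e_j$. So the first bracket vanishes.

Suppose that $x-e_i$ is not isolated in $\mathsf A\cup\mathsf D$. Then it has an edge in $\mathsf D$ to some $x-e_i+e_j$ with $j\ne i$. The path through $x-e_i$, $x-e_i+e_j$, $x+e_j$ and $x$ lies in $\mathsf D$. So the second bracket vanishes as well. ∎

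### C.2 Proof of Proposition 6

Take $q=1$ and $s=\lfloor\frac14\ln N\rfloor$. Choose $J=\lfloor n/s\rfloor^\nu$ disjoint cubes of side $s$. Each has Hilbert space dimension $d=2^{s^\nu}$. For a unit vector $|v\rangle\perp|0\rangle$ on one cube, let
$$|\phi_v\rangle=\big(\cos\alpha\,|0\rangle+\sin\alpha\,|v\rangle\big)^{\otimes J}\otimes|0\rangle_{\rm rest},\qquad\cos^{2J}\alpha=0.99.$$
Each factor belongs to the ensemble of [1], and $\alpha=\Theta(J^{-1/2})$.

We have $|\phi_v\rangle=U|0\rangle^{\otimes N}$, where $U$ applies $\exp[\alpha(|v\rangle\langle0|-|0\rangle\langle v|)]$ on each cube. Since $\alpha\le e^{-s}$, this unitary is quasi-local. Let $H_0=\sum_x|1\rangle\langle1|_x$. The Hamiltonian $UH_0U^\dagger$ has unique ground state $|\phi_v\rangle$ and gap $1$. It differs from $H_0$ by one term per cube, of norm at most $2\alpha s^\nu\le e^{-s}$.

Choose $e^{\Omega(d)}$ vectors $|v\rangle$ whose pairwise overlaps have modulus at most $1/2$. The corresponding targets have pairwise fidelity at most
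$$\big(1-\tfrac12\sin^2\alpha\big)^{2J}=0.99+o(1).$$
Their pairwise trace-norm distances are thus at least $0.2-o(1)$, so a learner with error $0.05$ identifies $v$.

By Fano's inequality, this requires $\Omega(d)$ bits of information. By Holevo's bound, each copy supplies at most $N$ bits. The number of copies is therefore $\Omega(d/N)$, which is $\exp(\Omega(\log^\nu N))$ for $\nu\ge2$. ∎
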